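# A Short Proof That Q Values Do Not Determine Stationary Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinkevich, Greenwald and Littman showed that equilibrium Q values do not determine equilibrium play in general-sum Markov games: each of their "NoSDE" games shares its Q values with another whose unique stationary equilibrium and state values are different. Their proof classifies these games and solves them in closed form. In this paper, we prove the full theorem with neither step. One cancellation shows that the equilibrium is unique, and solving the Bellman equations for the rewards produces the second game. We also show that every fully mixed policy is the unique equilibrium of a NoSDE game with the given Q values.

## 1 Introduction

In a Markov decision process, an optimal policy can be read from the optimal Q values (Puterman, 1994), and the same is true in two-player zero-sum Markov games (Shapley, 1953). Zinkevich, Greenwald and Littman (2005), henceforth ZGL, proved that this fails in general-sum games, even when there are two states and the players take turns. Their theorem has become a standard limitation of value-based multiagent learning (Albrecht et al., 2024; Garrido-Merchán, 2026, Theorem 23.2).

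The only proof we know is the original, which takes twelve lemmas and an auxiliary theorem. It reduces the transitions to a normal form (ZGL's Lemmas 2–3), divides the games into two types (Lemmas 4–7), and computes their equilibrium values (Lemmas 8–9). It then obtains a unique equilibrium from these formulas and the general existence theorem for stochastic games (Lemmas 10–12). Finally, it checks a perturbation of the rewards against the formulas and the classification (Lemma 13 and Theorem 5).

Our proof rests on two observations. First, a player's preference between her two actions is the sign of an affine function of the probability used at the *other* state. Existence and uniqueness then follow as in matching pennies. Second, there is no need to search for rewards that preserve the Q values. We can fix the Q values, choose the new policy, and solve for the rewards. The argument needs no normal form, classification, formulas for the equilibrium, or fixed-point theorem.

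Several ingredients come from earlier work. The plan of proving uniqueness and then perturbing within an open set of games is ZGL's, and our perturbation is theirs in different coordinates. They also use the difference between the two state values, in their analysis of value iteration. Recovering rewards from Q values is familiar in inverse reinforcement learning, for example as the inverse soft Bellman operator of Garg et al. (2021). Wu et al. (2024) work through Q values to install unique equilibria in finite-horizon zero-sum games. Our cancellation is related to the line theorem of Dadashi et al. (2019), by which varying a policy at one state moves its value function monotonically along a segment. The matching-pennies argument for $2\times2$ games is folklore.

Section 2 states the results. Appendices A and B contain the entire proof, and Appendix C gives a strengthening that the proof does not need.

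## 2 The Impossibility Result

We first fix notation for the games in question, and then state a uniqueness lemma and the theorem.

### 2.1 Preliminary Definitions

**Definition 1** *A **two-choice game** is a Markov game $\Gamma=[S,N,\mathbf A,T,R,\gamma]$ with states $S=\{1,2\}$, players $N=\{1,2\}$, state-action pairs $\mathbf A$, and discount factor $0\le\gamma<1$, in which at each state one player, the **controller**, chooses among at most two actions and the other player has no choice. Action $a$ at state $s$ pays $R(s,a)\in\mathbf R^2$ and leads to state $s'$ with probability $T(s,a)(s')$.*

We do not assume that the two states have different controllers. Label the actions at each state $0$ and $1$. If there is only one action, give it both labels. For a function $f$ on $\mathbf A$ and $z\in[0,1]$, write

$$\Delta f(s)=f(s,1)-f(s,0),\qquad f(s,z)=f(s,0)+z\,\Delta f(s).$$

A **stationary policy** is a pair $\pi=(\pi_1,\pi_2)\in[0,1]^2$, where $\pi_s$ is the probability of action $1$ at state $s$. It is **deterministic** if $\pi\in\{0,1\}^2$ and **fully mixed** if $\pi\in(0,1)^2$. Its values $V=V^{\pi,\Gamma}$ and $Q=Q^{\pi,\Gamma}$, which have one coordinate per player, are the unique solution of the Bellman equations

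$$V(s)=Q(s,\pi_s),\tag{1}$$

$$Q(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a)(s')\,V(s').\tag{2}$$

The **gap** at $s$ is $g_s(\pi)=\Delta Q_i^{\pi,\Gamma}(s)$, where $i$ is the controller of $s$. A policy is a **stationary equilibrium** if each controller uses only actions that maximize her Q value. That is, for both $s$,

$$g_s(\pi)>0\ \Rightarrow\ \pi_s=1,\qquad\quad g_s(\pi)<0\ \Rightarrow\ \pi_s=0.\tag{3}$$

This is ZGL's Definition 2 with cycle length one. Since only one player moves at a time, its Nash and correlated versions coincide.

### 2.2 Two Games with the Same Q Values

A **NoSDE game** is a two-choice game with deterministic transitions and no deterministic stationary equilibrium. The following lemma recovers ZGL's Lemma 1.

**Lemma 1** *A NoSDE game has two distinct actions at each state and exactly one stationary equilibrium. This equilibrium is fully mixed, and both of its gaps are zero.*

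The next statement is ZGL's main theorem.

**Theorem 1** *Let $\Gamma$ be any NoSDE game, and let $\pi$ be its unique stationary equilibrium. By changing only the rewards, one can obtain another NoSDE game $\Gamma'$, with a unique stationary equilibrium $\pi'$, such that*

$$Q^{\pi',\Gamma'}=Q^{\pi,\Gamma},\qquad \pi'\ne\pi,\qquad V^{\pi',\Gamma'}\ne V^{\pi,\Gamma}.$$

Table 1 illustrates the theorem, starting from ZGL's running example.

| State and action | Rewards in $\Gamma$ | Rewards in $\Gamma'$ | Common Q values |
|---|---|---|---|
| 1, keep | $(1,0)$ | $(1,1/4)$ | $(4,4)$ |
| 1, send | $(0,3)$ | $(1/4,3)$ | $(4,6)$ |
| 2, keep | $(3,1)$ | $(13/4,1)$ | $(7,4)$ |
| 2, send | $(0,0)$ | $(0,1/4)$ | $(3,4)$ |

Table 1: Player $s$ controls state $s$, *keep* (action 0) stays in place, *send* (action 1) switches states, and $\gamma=3/4$. The equilibria are $\pi=(2/3,5/12)$ and $\pi'=(1/2,1/2)$. Each player's value at the other's state is $16/3$ in $\Gamma$ and $5$ in $\Gamma'$.

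## 3 Conclusion

At the equilibrium of a NoSDE game both controllers are indifferent, so every policy is greedy for the equilibrium Q values. The rewards decide which of these policies actually generates those values, and they can be chosen to suit any one of them. The restriction to two states and two actions serves only to prove Lemma 1. Determinism of the transitions is never used, so all our results remain true if it is dropped from the definition of a NoSDE game.

## A Proof of Lemma 1

Throughout, $t$ denotes the state other than $s$.

**Lemma 2** *For each state $s$ of a two-choice game, there is an affine function $\ell_s$ of one variable such that, for every policy $\pi$, the gap $g_s(\pi)$ is a positive multiple of $\ell_s(\pi_t)$.*

**Proof:** All rewards and values in this proof are those of the controller of $s$. Let $m(u,a)$ be the probability that action $a$ leaves state $u$. Put $m_u=m(u,\pi_u)$, $r_u=R(u,\pi_u)$, and $x=V(t)-V(s)$. Equations 1 and 2 give

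$$(1-\gamma)V(s)=r_s+\gamma m_sx,\qquad (1-\gamma)V(t)=r_t-\gamma m_tx.$$

Subtracting yields $Dx=r_t-r_s$, where $D=1-\gamma+\gamma m_s+\gamma m_t>0$. By Equation 2, $g_s(\pi)=\Delta R(s)+\gamma\,\Delta m(s)\,x$. Hence

$$D\,g_s(\pi)=\Delta R(s)\,(1-\gamma+\gamma m_s+\gamma m_t)+\gamma\,\Delta m(s)\,(r_t-r_s).\tag{4}$$

The right side is affine in $(\pi_s,\pi_t)$, and the coefficient of $\pi_s$ is $\gamma\,\Delta R(s)\Delta m(s)-\gamma\,\Delta m(s)\Delta R(s)=0$. Take the right side to be $\ell_s(\pi_t)$. ∎

**Proof (of Lemma 1):** By Lemma 2, we may replace $g_s(\pi)$ with $\ell_s(\pi_t)$ in Condition 3.

Suppose that $\ell_s(0)$ and $\ell_s(1)$ are both nonnegative or both nonpositive. Then some $\pi_s\in\{0,1\}$ satisfies the condition at $s$ whatever $\pi_t$ is. Choosing $\pi_t\in\{0,1\}$ according to the sign of $\ell_t(\pi_s)$ gives a deterministic equilibrium, which is impossible. So each $\ell_s$ has strictly opposite signs at $0$ and $1$. It therefore has exactly one root, which lies in $(0,1)$. In particular, the gap at $s$ is not always zero, so the two actions at $s$ are distinct.

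If an equilibrium had $\pi_t\in\{0,1\}$, then $\ell_s(\pi_t)\neq0$ would force $\pi_s\in\{0,1\}$, again giving a deterministic equilibrium. So the equilibria are exactly the fully mixed policies that satisfy Condition 3, namely those with $\ell_1(\pi_2)=\ell_2(\pi_1)=0$. The two roots give exactly one such policy. ∎

## B Proof of Theorem 1

**Proof (of Theorem 1):** Let $Q=Q^{\pi,\Gamma}$. For any policy $\sigma$, define

$$V^\sigma(s)=Q(s,\sigma_s),\qquad R^\sigma(s,a)=Q(s,a)-\gamma\sum_{s'}T(s,a)(s')\,V^\sigma(s'),\tag{5}$$

and let $\Gamma_\sigma$ be $\Gamma$ with rewards $R^\sigma$. Note that $\Gamma_\pi=\Gamma$. Equation 5 is a rearrangement of the Bellman equations for $\sigma$ in $\Gamma_\sigma$, so

$$Q^{\sigma,\Gamma_\sigma}=Q,\qquad V^{\sigma,\Gamma_\sigma}=V^\sigma.$$

The gaps of $\sigma$ in $\Gamma_\sigma$ are thus the gaps of $\pi$ in $\Gamma$, which are zero by Lemma 1. So $\sigma$ is an equilibrium of $\Gamma_\sigma$.

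In $\Gamma$, each of the four deterministic policies violates Condition 3, because one of its gaps has strictly the wrong sign. The gaps of a fixed policy are linear in the rewards, by Equations 1 and 2, and $R^\sigma$ is continuous in $\sigma$. These four strict inequalities therefore persist in $\Gamma_\sigma$ for all $\sigma$ near $\pi$. Fix such a $\sigma\ne\pi$. Then $\Gamma_\sigma$ is a NoSDE game, and by Lemma 1 its only equilibrium is $\sigma$.

Finally, $R^\sigma\ne R^\pi$, since otherwise $\sigma$ would be a second equilibrium of $\Gamma$. By Equation 5, this forces $V^\sigma\ne V^\pi$. Take $\Gamma'=\Gamma_\sigma$ and $\pi'=\sigma$. ∎

## C Stronger Impossibility Result

The new policy need not be close to the old one. ZGL give the admissible range of perturbations for their running example (their Figure 4). Equation 4 gives it for every NoSDE game.

**Theorem 2** *Let $\Gamma$ be a NoSDE game with equilibrium Q values $Q$. The NoSDE games that differ from $\Gamma$ at most in their rewards and have equilibrium Q values $Q$ are exactly the games $\Gamma_\sigma$ with $\sigma\in(0,1)^2$. The unique equilibrium of each such $\Gamma_\sigma$ is $\sigma$, and the value functions $V^\sigma$ are pairwise distinct.*

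**Proof:** Use the notation from the proof of Lemma 2. By Equation 4, the slope of $\ell_s$ in any two-choice game is

$$k_s=\gamma\,\big[\Delta R(s)\,\Delta m(t)+\Delta m(s)\,\Delta R(t)\big].$$

Replacing $R$ with the Q values of any policy adds $\gamma\,\Delta m(s)\,x$ to $\Delta R(s)$ and subtracts $\gamma\,\Delta m(t)\,x$ from $\Delta R(t)$. This leaves $k_s$ unchanged.

Let $\pi$ be the equilibrium of $\Gamma$, and let $\sigma\in(0,1)^2$. Since $Q^{\pi,\Gamma}=Q^{\sigma,\Gamma_\sigma}$, the games $\Gamma$ and $\Gamma_\sigma$ have the same slopes. Their gaps vanish at $\pi$ and $\sigma$ respectively, so $\ell_s(z)$ equals $k_s(z-\pi_t)$ in $\Gamma$ and $k_s(z-\sigma_t)$ in $\Gamma_\sigma$. These functions agree in sign at $z=0$ and at $z=1$. Hence $\Gamma_\sigma$, like $\Gamma$, has no deterministic equilibrium, and by Lemma 1 its only equilibrium is $\sigma$. If $V^\sigma=V^\tau$ for fully mixed $\sigma$ and $\tau$, then $\Gamma_\sigma=\Gamma_\tau$ by Equation 5, and so $\sigma=\tau$.

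Conversely, consider a NoSDE game that differs from $\Gamma$ at most in its rewards and has equilibrium Q values $Q$. Its equilibrium $\sigma$ is fully mixed by Lemma 1, and Equations 1 and 2 show that its rewards are $R^\sigma$. ∎
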